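# The resolution limit of parsimonious module inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many blocks the non-hierarchical minimum description length (MDL) criterion for the stochastic blockmodel can select, over all simple networks with $N$ nodes and at most $E$ edges. The accepted answer, less than $0.9\sqrt E$, comes from isolated communities. We show that these are not the extreme case. For average degree $2+\delta\le\langle k\rangle\ll\sqrt N/\ln^2N$ we find the maximum with its exact leading constant. As $\langle k\rangle$ grows, it is asymptotic to $\sqrt{3/\ln 2}\,E/\sqrt N$. For $\langle k\rangle\ge\sqrt{N\ln N}$ it is of order $N$, and in terms of $E$ alone its exponent is $2/3$ instead of $1/2$. The new limit is also the sharp recovery threshold for an ensemble of random $k$-regular networks with a sparse random block matrix, for fixed $k\ge13$ and at least $\sqrt E$ planted blocks. This last result holds for the Bayesian description length as well. All statements concern global minima.

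---

The MDL principle chooses the number of blocks $B$ in a network by weighing the fit of a blockmodel against the cost of describing it [1, 2]. Peixoto [1] argued that this choice cannot exceed $\mu(\langle k\rangle)\sqrt E$, where $\mu<0.9$, a value close to the resolution limit of modularity [3]. The limit motivated the nested blockmodel, which resolves of order $N/\ln N$ communities [4, 5]. It is still quoted as a ceiling on what the non-nested model can return [6–8], and an analogous merging threshold was recently derived for conjugate priors [9]. The argument of Ref. [1] minimizes, over $B$, the smallest description length that any structure with $B$ blocks could have. However, the position of the minimum of a lower bound does not constrain the position of the minimum for a given network. To our knowledge, the extremal problem itself has not been posed: *which networks make MDL select the most blocks, and how many does it select?* Here we solve it asymptotically, apart from logarithmic factors near $\langle k\rangle=\sqrt N$. The scaling $\sqrt N$ at fixed degree survives, now with a proof that covers every network. The $\sqrt E$ law fails by a factor of order $\sqrt{\langle k\rangle}$.

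*The description length —* Networks are simple and undirected, with $E\ge1$, and we write $\alpha=N/E=2/\langle k\rangle$. A partition has $B$ nonempty blocks of sizes $n_r$, with $e_{rs}$ edges between blocks $r$ and $s$ (counted twice if $r=s$). Put $e_r=\sum_se_{rs}$, $m_{rs}=e_{rs}/2E$, $m_r=e_r/2E$ and $w_r=n_r/N$. Up to terms that do not depend on the partition, the traditional and degree-corrected description lengths of Ref. [1] are

$$\Sigma_{t/c}=Eh\!\left(\frac{B(B+1)}{2E}\right)+N\ln B-E\,\mathcal I_{t/c},\tag{1}$$

where $h(x)=(1+x)\ln(1+x)-x\ln x$ and

$$\mathcal I_t=\sum_{rs}m_{rs}\ln\frac{m_{rs}}{w_rw_s},\qquad \mathcal I_c=\sum_{rs}m_{rs}\ln\frac{m_{rs}}{m_rm_s}.$$

We also consider the later Bayesian form of the traditional variant [6], which keeps the factorials and encodes the block sizes:

$$\Sigma_{\rm Bayes}=Eh\!\left(\frac{B(B+1)}{2E}\right)+\ln\frac{N!\binom{N-1}{B-1}}{\prod_rn_r!}+\ln\frac{\prod_rn_r^{e_r}}{\prod_{r<s}e_{rs}!\prod_re_{rr}!!}.\tag{2}$$

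A partition is *optimal* if it is a global minimum over all partitions and all $B$. Complete proofs are in the Supplemental Material.

*A bound for every network —* Suppose that we merge the blocks of a partition in pairs. With $x=B^2/2E$, the first two terms of Eq. (1) fall by about $g(x)+\alpha\ln2$ per edge, where

$$g(x)=h(x)-h(x/4).$$

This function increases from $0$ to $2\ln2$. In exchange, we forget one bit about each end of each edge. For isolated communities the two bits are the same, so only one is lost. This is the case treated in Ref. [1]. In general both can be lost, and then the merger pays only beyond the point $x_*$ given by

$$g(x_*)=(2-\alpha)\ln2,\qquad B_*=\sqrt{2x_*E}.\tag{3}$$

**Theorem 1.** *There is an absolute constant $C$ such that, in any network, a partition that is optimal for $\Sigma_t$ or $\Sigma_c$ satisfies*

$$g\!\left(\frac{B^2}{2E}\right)\le(2-c-\alpha)\ln2+C(1+\alpha)\frac{\ln N}{\sqrt B},\tag{4}$$

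*where $c=\sum_rm_{rr}$ is the fraction of edges inside its blocks. If $\langle k\rangle>2$ is fixed and no node is isolated, a partition that is optimal for $\Sigma_{\rm Bayes}$ has $B\le(1+o(1))B_*$ as $N\to\infty$.*

If $E\ge N$ and $c$ stays away from zero, Eq. (4) gives $B=O(\sqrt E)$. Thus the familiar law does hold for assortative partitions.

*The largest selectable value of B —* Let $B_{\max}(N,E)$ be the largest number of blocks in an optimal partition of a network with $N$ nodes and at most $E$ edges. Isolated nodes are allowed.

**Theorem 2.** *For either $\Sigma_t$ or $\Sigma_c$, the following hold asymptotically.*

*(a) If $2+\delta\le\langle k\rangle=o(\sqrt N/\ln^2N)$ for a fixed $\delta>0$, then $B_{\max}=(1+o(1))B_*$.*

*(b) If $\langle k\rangle\ge\sqrt{N\ln N}$, then $B_{\max}=\Theta(N)$.*

*(c) Over all networks with at most $E$ edges and no isolated nodes, the largest number of blocks in an optimal partition is $E^{2/3+o(1)}$.*

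The ratio $B_*/\sqrt E$ is about $1.26$ for $\langle k\rangle$ just above $2$, $4.3$ for $\langle k\rangle=10$, and $14.6$ for $\langle k\rangle=100$. Since $g(x)=2\ln2-3/(2x)+O(x^{-2})$, for large degree

$$B_*\simeq\sqrt{\frac3{\ln2}}\;\frac{E}{\sqrt N}.\tag{5}$$

In the extremal networks, the matrix $e_{rs}$ is proportional to the adjacency matrix of a sparse random graph on the blocks. Such a graph is far from having any symmetry [10, 11]. However the blocks are paired, almost no two nonzero entries of $e_{rs}$ are combined, so the merger loses nearly the full two bits.

*Random block structures —* The networks used for Theorem 2 are locally dense. Equation (1) is well defined on them, but it was derived in the sparse limit. The same threshold appears in ordinary samples of the sparse ensemble.

Fix an integer $k\ge13$. Take $B$ planted blocks of $n$ nodes, so that $N=Bn$ and $E=kN/2$. Let $F$ be a uniformly random $D$-regular graph on the blocks, where $D=B^{1/2+o(1)}$ and $\lambda=kn/D$ is an integer. Sample $G$ uniformly among the simple $k$-regular graphs with $e_{rs}=\lambda F_{rs}$.

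**Theorem 3.** *Let $N\to\infty$ with $B^2/2E\to x\in[1/2,\infty)$. Suppose that a unique positive integer $t$ minimizes*

$$h(x/t^2)+(2-\alpha)\ln t.\tag{6}$$

*Then, with probability tending to one, every partition of $G$ that is optimal for $\Sigma_t$, $\Sigma_c$ or $\Sigma_{\rm Bayes}$ has $(1+o(1))B/t$ blocks. Apart from $o(N)$ nodes, it is obtained by merging the planted blocks $t$ at a time. One has $t=1$ if $x<x_*$, and $t\ge2$ if $x>x_*$.*

Thus MDL recovers the planted partition, up to $o(N)$ nodes, throughout the range from $\sqrt E$ to $B_*$. All of this range lies above the limit of Ref. [1]. Just beyond $B_*$, the selected number of blocks drops by half. The condition $k\ge13$ comes from the proof, and we do not know whether it is needed.

To conclude, the resolution of non-hierarchical MDL depends on the shape of the block matrix. Assortative partitions are confined to $O(\sqrt E)$ blocks, whereas sparse random block matrices attain the larger limit of Eq. (3), in the ranges stated above. We have not addressed the nested model, nor whether an efficient algorithm finds these optima.

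---

# Supplemental Material

## I. ELEMENTARY ESTIMATES

The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

The function $zh'(z)=z\ln(1+1/z)$ increases strictly from $0$ to $1$. Hence $h$ is convex and 1-Lipschitz as a function of $\ln z$. The function $q(z)=h(z)-\ln z=(1+z)\ln(1+1/z)$ is decreasing, with

$$\max\{1,\ln(1/z)\}\le q(z)\le1+1/z,\qquad q(1/2)<2.$$

Since $g'>0$ and $g'(x)\sim3/(2x^2)$, we have $g'(x)\asymp x^{-2}$ for $x\ge1/8$. For $\alpha\le1$ this gives $x_*\asymp1/\alpha$. From $g(3/4)<0.68$ and $g(2)<0.96$ we get $x_*>3/4$ for $\alpha\le1$, and $x_*>2$ for $\alpha<1/4$.

Write $z=xy^2$ and $p=\sqrt{z/(1+z)}$. The inequality $\ln(1+1/z)<1/\sqrt{z(1+z)}$ gives

$$y\,\partial_yh(xy^2)<2p,\qquad y^2\partial_y^2h(xy^2)<2p(1-2p).\tag{S1}$$

The last expression is at most $1/4$, and it is nonpositive for $z\ge1/3$.

Finally, let

$$\psi(y)=h(xy^2)-h(x)-(2-\alpha)\ln y.$$

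This function is convex in $\ln y$, and

$$\psi(1)=0,\qquad\psi(y)-\psi(2y)=g(x_*)-g(4xy^2).\tag{S2}$$

In particular, $\psi(1/2)=g(x_*)-g(x)$. Expression (6) equals $\psi(1/t)+h(x)$, so convexity proves the last sentence of Theorem 3.

## II. MERGING BLOCKS

### A. Proof of Eq. (4)

Put $x=B^2/2E$ and $\epsilon^2=\ln N/\sqrt B$. We may assume $\epsilon\le1$, since otherwise Eq. (4) is trivial.

Sort the blocks into bins according to $\lfloor\epsilon^{-1}\ln(e_r/n_r)\rfloor$ and $\lfloor\epsilon^{-1}\ln e_{rr}\rfloor$, allowing the value $-\infty$. There are $O(\epsilon^{-2}\ln^2N)=O(\epsilon^2B)$ bins. Merge the blocks in pairs within each bin, leaving at most one unpaired per bin. At most $(1+C\epsilon^2)B/2$ blocks remain. The first two terms of Eq. (1) therefore fall by at least

$$E\,[\,g(x)+\alpha\ln2-C(1+\alpha)\epsilon^2\,].$$

To bound the loss in $\mathcal I$, write

$$\mathcal I=\sum_{rs}m_{rs}\ln m_{rs}-2\sum_rm_r\ln\omega_r,$$

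with $\omega=w$ or $\omega=m$. We use the fact that two Bernoulli laws whose log-odds differ by at most $\epsilon$ have relative entropy at most $\epsilon^2$.

Merging $r$ and $s$ lowers the second term by

$$2m_r\ln\frac{\omega_r+\omega_s}{\omega_r}+2m_s\ln\frac{\omega_r+\omega_s}{\omega_s}\le2(m_r+m_s)(\ln2+\epsilon^2).$$

Indeed, the left side is $2(m_r+m_s)$ times a binary entropy plus such a relative entropy. Combining entries never lowers the first term, and combining $m_{rr}$ with $m_{ss}$ raises it by at least $(m_{rr}+m_{ss})(\ln2-\epsilon^2)$.

Since $2m_r-m_{rr}\ge0$ also for unpaired blocks, $\mathcal I$ falls by at most

$$\sum_r(2m_r-m_{rr})\ln2+3\epsilon^2=(2-c)\ln2+3\epsilon^2.$$

Optimality of the original partition gives Eq. (4). ∎

### B. The Bayesian description length

We may assume $B\ge\sqrt N$. By Stirling's formula, the second term of Eq. (2) is

$$N\ln N-\sum_rn_r\ln n_r+O\big(B\ln(eN/B)\big).\tag{S3}$$

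Up to this error, the block sizes enter Eq. (2) through $\sum_r(e_r-n_r)\ln n_r$. Here $e_r\ge n_r$, because no node is isolated.

Fix $\epsilon>0$ and an integer $t$. Bin the blocks by $\lfloor\epsilon^{-1}\ln n_r\rfloor$ and merge them $t$ at a time, leaving $O(\ln N)$ blocks unmerged. No size grows by more than a factor $te^\epsilon$, and the product of edge-count factorials cannot decrease. Optimality gives

$$h(x)-h(x/t^2)\le(2-\alpha)(\ln t+\epsilon)+\frac{CB\ln(eN/B)}{E}+o(1).$$

The left side is at least $2\ln t-t^2/x$, and the fraction on the right is at most $C\alpha$. A large constant $t$ therefore shows that $x=O(1)$. The fraction is then $o(1)$. Taking $t=2$ and $\epsilon\to0$ gives $g(x)\le g(x_*)+o(1)$. This completes Theorem 1. ∎

### C. Upper bounds in Theorem 2

For (a), suppose that $B\ge B_*\asymp\langle k\rangle\sqrt N$. Then $\ln N/\sqrt B=o(\alpha)$. Having fewer than $E$ edges only increases the left side of Eq. (4) and decreases its right side. Hence $g(B^2/2E)\le g(x_*)+o(\alpha)$, and $g'\asymp x^{-2}$ gives $B\le(1+o(1))B_*$.

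The upper bound in (b) is $B\le N$.

For (c), consider a network with exactly $E$ edges, so that $N\le2E$. If $N\le E^{2/3}\ln^2E$, use $B\le N$. Otherwise, either $B\le E^{2/3}$, or the error in Eq. (4) is $o(\alpha)$. In the latter case $x=O(1/\alpha)$, so $B=O(E/\sqrt N)=O(E^{2/3})$. ∎

## III. RANDOM BLOCK MATRICES

For the lower bounds we must compare the planted partition with all others, including those that cut through its blocks. This section provides the tools.

### A. Absence of symmetry

Part (ii) below is a two-permutation version of the asymmetry properties in Refs. [10, 11]. Its proof uses the switching method of Ref. [12].

**Lemma 1.** *Let $F$ be a uniformly random $D$-regular graph on $B\to\infty$ vertices, with $3\le D\le B^{2/3}$. With probability tending to one:*

*(i) All eigenvalues of $F$ but the largest have modulus at most $C\sqrt D$.*

*(ii) For all permutations $\pi,\pi'$, at most $\zeta BD$ ordered pairs $(r,s)$ satisfy $F_{rs}=F_{\pi r,\pi's}=1$ and $(\pi r,\pi's)\ne(r,s)$, where*

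$$\zeta=C\left(\frac{\ln B}{D}+\frac DB\right).$$

*Proof.* Part (i) is the main theorem of Ref. [13].

For (ii), let $S$ be a set of at most $BD/8$ unordered pairs, and let $rs\notin S$. In a $D$-regular graph containing $S$ and $rs$, choose an oriented edge $r's'\notin S$ such that $r'$ is neither $r$ nor adjacent to it, and $s'$ is neither $s$ nor adjacent to it. There are at least $BD-2|S|-2D(D+1)\ge BD/2$ choices. Replace $rs,r's'$ by $rr',ss'$. The result is a $D$-regular graph containing $S$, and it arises in at most $D^2$ ways. By induction,

$$P(S\subset F)\le(2D/B)^{|S|}.$$

Put $\ell=\lceil4e^2D^2+3B\ln B\rceil$. If $2\ell>BD/8$, claim (ii) is trivial for large $C$.

Otherwise, fix $\pi,\pi'$. At most $B$ pairs have $(\pi r,\pi's)=(s,r)$. Every other pair counted in (ii) links two distinct edges of $F$, and each edge is in at most four links. Among any $7\ell$ links there are therefore $\ell$ that involve $2\ell$ distinct edges. The probability that such links exist is at most

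$$\binom{B^2}{\ell}\left(\frac{2D}{B}\right)^{2\ell}\le\left(\frac{4eD^2}{\ell}\right)^{\ell}\le B^{-3B}.$$

A union bound over the $B!^2$ choices of $\pi,\pi'$ finishes the proof. ∎

From now on, $F$ is any graph with properties (i) and (ii).

### B. Competing partitions

Let $\sigma$ be the planted partition into $B$ blocks of $n$ nodes. Let $b$ be another partition of these nodes into $yB$ parts, which we call *groups*. A *cell* is a nonempty intersection of a block $r$ with a group $a$. Put

$$\theta_{ra}=|r\cap a|/n,\qquad\nu_a=\sum_r\theta_{ra}.$$

For a node $i$, let $\theta_i$ and $\nu_i$ be the values for its cell and its group, and define

$$u_i=\ln\frac{\nu_i}{\theta_i}\ge0,\qquad v_i=\ln\frac1{\theta_i}\ge0,\qquad\phi_i=2\ln\nu_i+v_i\le2u_i.$$

An ordered pair of nodes $(i,j)$ is *admissible* if $F_{\sigma_i\sigma_j}=1$. Brackets $\langle\cdot\rangle$ denote the average over admissible pairs. Each end of such a pair is a uniform node, so $\langle1/\nu\rangle=y$.

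Define

$$\bar W_{aa'}=\frac1{\nu_a\nu_{a'}}\sum_{rs}F_{rs}\theta_{ra}\theta_{sa'}.$$

For an admissible pair, separate the term $(r,s)=(\sigma_i,\sigma_j)$ and write $\bar W_{b_ib_j}=e^{-u_i-u_j}+\rho_{ij}$, with $\rho_{ij}\ge0$. For every $T\ge0$,

$$\ln\bar W_{b_ib_j}\le-\min(u_i,T)-\min(u_j,T)+\ln(1+e^{2T}\rho_{ij}).\tag{S4}$$

**Lemma 2.** *Every partition $b$ has $\langle\rho\rangle\le\zeta$.*

*Proof.* The matrix $Q_{rr'}=\sum_a\theta_{ra}\theta_{r'a}/\nu_a$ is doubly stochastic, and

$$\langle\rho\rangle=\frac1{BD}\sum_{(r,s)\ne(r',s')}F_{rs}F_{r's'}Q_{rr'}Q_{ss'}.$$

By Birkhoff's theorem, each copy of $Q$ is a mixture of permutation matrices. Apply Lemma 1(ii). ∎

### C. The cost of cutting blocks

Let $\chi(y)=-\ln y$ for $y\ge1$. On $(0,1]$, let $\chi$ interpolate $-2\ln y$ linearly between the points $1,\frac12,\frac13,\dots$. Then $\chi$ is decreasing and convex, with a corner at each of these points. For $y<1$, using either one-sided derivative,

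$$0\le\chi(y)+2\ln y\le2\ln2,\qquad2\ln2\le y|\chi'(y)|\le4\ln2.\tag{S5}$$

**Lemma 3.** *Let $K\ge4$. The mean of $\min(\phi,K)$ over the nodes of a group with $\nu_a=\nu$ is at least $\min\{\chi(1/\nu),K-1\}$. Moreover,*

$$\langle\min(\phi,K)\rangle\ge\min\{\chi(y),K-4\}.\tag{S6}$$

*Proof.* If $2\ln\nu\ge K-1$, then $\phi\ge K-1$. If $\nu\le1$, then $\theta\le\nu$ gives $\phi\ge\ln\nu=\chi(1/\nu)$.

For the remaining case, note that whenever $2\ln\nu\le K-1$,

$$\min(\phi,K)\ge2\ln\nu+1-\theta.\tag{S7}$$

Write $\nu=l+f$, with $l\ge1$ an integer and $0\le f\le1$. Since $0\le\theta_{ra}\le1$, we have $\sum_r\theta_{ra}^2\le l+f^2$. Hence $\nu$ times the group mean is at least $2\nu\ln\nu+f(1-f)$. This function of $\nu$ is concave on $[l,l+1]$. At both ends it equals $\nu\chi(1/\nu)$, which is affine on that interval. This proves the first claim.

Now let $L$ be a supporting line of $\chi$ at a point $y_1$ with $\chi(y_1)\le K-4$. The line is decreasing, and $L(0)<\chi(y_1)+3\le K-1$. Each group mean is therefore at least $L(1/\nu)$. Averaging gives $\langle\min(\phi,K)\rangle\ge L(y)$. Take $y_1=y$ if $\chi(y)\le K-4$. Otherwise take the point $y_1>y$ with $\chi(y_1)=K-4$. ∎

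## IV. EXTREMAL NETWORKS

Join all admissible pairs by edges, and add any number of isolated nodes. The resulting network has $E=BDn^2/2$ and $N\ge Bn$. As before, $x=B^2/2E$ and $\alpha=N/E$.

**Lemma 4.** *For each $\epsilon\in(0,1/2]$ there is an $\eta>0$ with the following property. Suppose that $\alpha\le1-\epsilon$, that $1/2\le x\le(1-\epsilon)x_*$, that either $x\ge4/3$ or $\alpha\ge1/4$, and that*

$$x\left(\frac{\ln B}D+DB^{\alpha-1}\right)\le\eta.\tag{S8}$$

*Then every partition that is optimal for $\Sigma_t$ or $\Sigma_c$ has more than $(1-\epsilon)B$ blocks.*

*Proof.* Constants may depend on $\epsilon$. Extend $\sigma$ by one block holding the isolated nodes, if there are any. Let $b$ be a partition whose restriction to the other nodes has $yB$ groups, with $y\le1-\epsilon$. We show that $X=[\Sigma(b)-\Sigma(\sigma)]/E$ is positive.

We have $\mathcal I_c(b)=\ln(B/D)+\langle\ln\bar W\rangle$. Also $\mathcal I_t\le\mathcal I_c+2\ln(N/Bn)$, with equality for $\sigma$. In both variants, therefore,

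$$X\ge h(xy^2)-h(x)+\alpha\ln y-\langle\ln\bar W\rangle-4/B.\tag{S9}$$

*Very few groups.* Let $\Theta_{ra}=\theta_{ra}/\sqrt{\nu_a}$. Since $\Theta\Theta^{\mathsf T}=Q$, this matrix has norm at most one. The matrix with entries $m_{aa'}/\sqrt{m_am_{a'}}$ equals $\Theta^{\mathsf T}F\Theta/D$. By Lemma 1(i), its largest singular value is at most $1$ and the others are at most $C/\sqrt D$. Jensen's inequality gives

$$\mathcal I_c(b)\le\ln\sum_{aa'}\frac{m_{aa'}^2}{m_am_{a'}}\le\ln(1+CyB/D).$$

Using $y\ge1/B$ and $h(x)\le\ln x+2$ in Eq. (S9), we get

$$X\ge-3-\ln(\eta+Cxy^{1-\alpha}).$$

For small $\eta$, this is positive whenever $xy^{1-\alpha}$ is below a small constant $\kappa_0$. In the remaining case, $\alpha x\le\alpha x_*\le C$ implies

$$\alpha\ln(1/y)\le(\alpha/\epsilon)\ln(x/\kappa_0)\le C.\tag{S10}$$

*All other partitions.* Apply Eq. (S4) and Lemmas 2 and 3 with $2T=K=\chi(y)+4$. By Eq. (S5), $e^K\le C/y^2$. With $z=xy^2$, we obtain

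$$X\ge\Psi(y)-\ln(1+C\eta/z),\qquad\Psi(y)=h(xy^2)-h(x)+\alpha\ln y+\chi(y).\tag{S11}$$

The term $4/B$ has been absorbed, using $1/B\le\zeta$. Note that $\Psi\ge\psi$, with equality at $y=1$ and $y=1/2$.

We claim that $\Psi(y)\ge\kappa\min(1,1/z)$. First, $\psi(1/2)=g(x_*)-g(x)\ge\kappa/x$. There are three ranges.

- On $[1/2,1]$, Eq. (S1) and our hypotheses make $\Psi$ concave. Hence $\Psi(y)\ge2\epsilon\,\psi(1/2)$ for $1/2\le y\le1-\epsilon$.
- For $y\le1/2$, convexity in $\ln y$ gives $\psi(y)\ge\psi(1/2)$. This settles $1/4\le y\le1/2$.
- For $y\le1/4$, Eq. (S2) gives $\psi(y)\ge g(x)-g(4z)$. If $z\ge1/32$, this is at least $g(16z)-g(4z)\ge\kappa/z$. Otherwise it is at least $g(1/2)-g(1/8)$.

If $z\ge\sqrt\eta$, the logarithm in Eq. (S11) is at most $C\sqrt\eta\,\min(1,1/z)$. The claim then gives $X>0$ for small $\eta$.

If $z<\sqrt\eta$, that logarithm is at most $\ln(1/z)+\ln(C\sqrt\eta)$. By Eq. (S10),

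$$\Psi(y)\ge\psi(y)=q(z)-q(x)+\alpha\ln y\ge\ln(1/z)-C.$$

Again $X>0$ for small $\eta$. ∎

*Lower bound in Theorem 2(a).* Given $N$, $E$ and a small $\epsilon$, choose an even $B\sim(1-\epsilon)B_*$, and set

$$D=\lfloor B^{(1-\alpha)/2}\rfloor,\qquad n=\lfloor\sqrt{2E/BD}\rfloor.$$

Here $x\asymp\langle k\rangle$ and $B\asymp\langle k\rangle\sqrt N$. If $\langle k\rangle\le\ln N$, the left side of Eq. (S8) decays as a power of $N$. Otherwise $B^\alpha=O(1)$, and it is $O\big((\langle k\rangle\ln^2N/\sqrt N)^{1/2}\big)=o(1)$.

In particular, $xD/B\to0$ and $x/D\to0$. Hence $n\to\infty$ and $Bn\le\langle k\rangle N/(Dn)\le N$. Padding with isolated nodes gives a network with $N$ nodes and $(1-o(1))E\le E$ edges. Its values of $x$, $\alpha$ and $x_*$ differ from the nominal ones by factors $1+o(1)$, which affects neither estimate. Lemma 4 now gives $B_{\max}\ge((1-\epsilon)^2-o(1))B_*$. ∎

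*Lower bounds in Theorem 2(b) and (c).* Fix a large $n$, and take $B=2\lfloor N/2n\rfloor$ and $D=\lfloor\sqrt{N\ln N}/n\rfloor$. The average degree is at most $\sqrt{N\ln N}$ and asymptotic to it. The quantity $x\sim n^{-2}\sqrt{N/\ln N}$ diverges and is $o(x_*)$. The left side of Eq. (S8) tends to $n^{-1}+n^{-2}$. Lemma 4 with $\epsilon=1/2$ therefore gives $\Omega(N)$ blocks.

When $2n$ divides $N$, this network has no isolated nodes and $N^{3/2+o(1)}$ edges. This proves (c). ∎

## V. THE REGULAR ENSEMBLE

We now prove Theorem 3. Here $n\asymp B\asymp\sqrt N$, $\lambda=B^{1/2+o(1)}$ and $\zeta=B^{-1/2+o(1)}$. By Theorem 1, we need only consider partitions with $O(\sqrt N)$ groups, so $y=O(1)$.

Let $\langle\cdot\rangle_G$ be the average over the oriented edges of $G$. Since $G$ is regular, this agrees with $\langle\cdot\rangle$ on functions of a single node.

### A. From admissible pairs to sampled edges

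The next lemma is a first-moment bound over partitions, of the type used in Refs. [14, 15]. Here the number of groups grows with $N$.

**Lemma 5.** *For each partition $b$ with $O(\sqrt N)$ groups, fix a family of $e^{o(N)}$ functions $f(i,j)\ge0$ that are symmetric, depend only on the cells of $i$ and $j$, and have $\langle f\rangle>0$. For each fixed $\epsilon>0$, with probability tending to one, all these $b$ and $f$ satisfy*

$$\langle\ln f\rangle_G\le\ln\langle f\rangle+(\alpha+\epsilon)\langle v\rangle+\epsilon.\tag{S12}$$

*Proof.* We first use the configuration model: a uniform pairing of the half-edges, subject to $e_{rs}=\lambda F_{rs}$. Fix $f$ and a partition $b$ with $J$ cells.

Draw $E$ admissible pairs independently. By Markov's inequality for the product of the values of $f$, they violate Eq. (S12) with probability at most

$$\exp[-N\langle v\rangle-\epsilon E(1+\langle v\rangle)].$$

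Condition on each edge of $F$ receiving $\lambda$ pairs, and on each cell of $\ell$ nodes receiving $k\ell$ endpoints. The edge counts between cells then have the same law as in the configuration model. Indeed, in both models the probability of an allowed array of counts is proportional to the inverse product of their factorials.

A multinomial vector with positive integer means $a_l$ equals its mean with probability at least $\prod_l(e\sqrt{a_l})^{-1}$. The conditioning therefore costs a factor of at most $\exp[o(N)+J\ln(CN/J)]$.

Each table $(\theta_{ra})$ corresponds to at most $e^{N\langle v\rangle}$ partitions. The number of tables with $J$ cells is at most $\binom{CN}{J}\binom NJ\le e^{2J\ln(CN/J)}$.

At most $B$ cells have more than $n/2$ nodes. Every other cell contributes at least $\ln n$ to $N\langle v\rangle$. Hence $J\le B+N\langle v\rangle/\ln n$. Treating $J\le N/\ln N$ and $J>N/\ln N$ separately gives, uniformly,

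$$J\ln(CN/J)=o(N)\,(1+\langle v\rangle).$$

The union bound now shows that Eq. (S12) fails for some $b$ and $f$ with probability $e^{-\Omega(N)}$.

It remains to show that the pairing is simple with probability $e^{-o(N)}$. There are no loops, and the expected number of pairs of parallel edges is at most $BD\lambda^2/n^2=o(\sqrt N)$. So at least half of all pairings have at most $\sqrt N$ such pairs.

Given a repeated edge $ij$, there is another edge $i'j'$ between the same two blocks such that $ij'$ and $i'j$ are absent, because $\lambda>2k^2$. Exchanging their ends reduces the number of parallel pairs. Each simple pairing is reached from at most $(2E)^{2\sqrt N}$ pairings by up to $\sqrt N$ exchanges. This gives the required bound. Conditioned on being simple, the pairing yields $G$. ∎

### B. A lower bound for every partition

Let $e_{aa'}$ be the edge counts of $b$ in $G$, and let $\bar e_{aa'}=\lambda\nu_a\nu_{a'}\bar W_{aa'}$. Both arrays sum to $2E$. Call a pair of groups *heavy* if $\max(e_{aa'},\bar e_{aa'})\ge\ln^2N$, and *light* otherwise. There are at most $4E/\ln^2N$ heavy pairs.

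With $W_{aa'}=e_{aa'}/(\lambda\nu_a\nu_{a'})$, we have $\mathcal I(b)-\mathcal I(\sigma)=\langle\ln W\rangle_G$ in both variants. For all three description lengths, $X=[\Sigma(b)-\Sigma(\sigma)]/E$ satisfies

$$X\ge h(xy^2)-h(x)-\alpha\langle\ln\nu\rangle-\langle\ln W+\mathbf 1_{\rm light}\rangle_G-o(1).\tag{S13}$$

For $\Sigma_{t/c}$ this follows from $\ln y\ge-\langle\ln\nu\rangle$. For $\Sigma_{\rm Bayes}$, use Eq. (S3) and the bound

$$0\le\ln m!-m\ln m+m\le\min(m,1+\ln m),\qquad m\ge1.$$

These remainders total $o(N)$ on heavy pairs, and at most one per edge on light pairs.

Fix a small $\epsilon>0$, and define $T$ by $e^{2T}=B^{1/2-\epsilon}$. We apply Lemma 5 to two functions.

The first is $f_1=1+e^{2T}\rho$. By Lemma 2, $\langle f_1\rangle=1+o(1)$.

The second, $f_2$, equals $e_{aa'}/\bar e_{aa'}$ on heavy pairs and $1$ on light pairs. Given $b$, it is determined by the list of heavy pairs and their counts, so it belongs to a fixed family of size $e^{o(N)}$. An admissible pair has $\bar e_{b_ib_j}\ge\lambda e^{-v_i-v_j}$. It can therefore be light only if $v_i+v_j>\ln(\lambda/\ln^2N)$. Markov's inequality gives $\langle f_2\rangle\le1+\epsilon\langle v\rangle$ for large $N$.

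Put $U_i=\min(u_i,\,T,\,T+\ln\nu_i)$. Every edge $ij$ satisfies

$$\ln W+\mathbf 1_{\rm light}\le\ln f_1+\ln f_2-U_i-U_j.$$

On heavy pairs this follows from $W=f_2\bar W$ and Eq. (S4). On light pairs it follows from $W\le\ln^2N/(\lambda\nu_i\nu_j)\le e^{-2T-1}/(\nu_i\nu_j)$. Thus Eq. (S13) and Lemma 5 give

$$X\ge h(xy^2)-h(x)+\langle Y\rangle-2\epsilon-o(1),\qquad Y=2U-\alpha\ln\nu-(2\alpha+3\epsilon)v.$$

At a node with $U=u$,

$$Y=(2-\alpha)\ln\nu+(2-2\alpha-3\epsilon)v\ge(1-\alpha/2)\,\phi.$$

At any other node, use $\nu\le B$, $v\le\ln n$ and $\ln(1/\nu)\le\ln\ln N+1/(\nu\ln N)$. These give

$$Y\ge\left(\tfrac12-3\alpha-4\epsilon-o(1)\right)\ln B-\frac2{\nu\ln N}.$$

Since $k\ge13$, we have $3\alpha<1/2$, so the first term diverges when $\epsilon$ is small. The last term has mean $2y/\ln N=o(1)$.

As $\epsilon$ is arbitrary, we conclude the following. For each fixed $K$, with probability tending to one and uniformly in $b$,

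$$X\ge h(xy^2)-h(x)+(1-\alpha/2)\langle\min(\phi,K)\rangle-o(1).\tag{S14}$$

### C. The optimal partition

Merging the planted blocks $t$ at a time lowers $\mathcal I$ by at most $2\ln t$. For each of the three description lengths, it gives $X\le\psi(1/t)+o(1)$, and $\psi(1/t)\le\psi(1)=0$. An optimal partition does at least as well.

Fix $K\ge\chi(1/t)+4$ so large that $(1-\alpha/2)(K-4)>h(x)+1$. By Eqs. (S6) and (S14), an optimal partition satisfies

$$\tilde\Psi(y)\le\psi(1/t)+o(1),\qquad\tilde\Psi(y)=h(xy^2)-h(x)+(1-\alpha/2)\chi(y).$$

The function $\tilde\Psi$ is continuous, diverges as $y\to0$, and equals $\psi$ at the corners of $\chi$. It has no local minimum away from these corners:

- For $y>1$, the assumption $x\ge1/2$ gives $y\tilde\Psi'\ge\ln3-1>0$.
- Between corners, if $xy^2\ge1/3$, Eq. (S1) gives $\tilde\Psi''<0$.
- Between corners, if $xy^2<1/3$, Eqs. (S1) and (S5) give $y\tilde\Psi'\le1-(2-\alpha)\ln2<0$.

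Its unique global minimum is therefore at $1/t$. Hence $y\to1/t$, which is the stated number of blocks. Returning to Eq. (S14), we also get

$$\langle\min(\phi,K)\rangle\le\chi(1/t)+o(1).$$

Finally, choose a supporting line $L$ that touches $\chi$ only at the corner $1/t$. For each group, let $d_a$ be its mean of $\min(\phi,K)$ minus $L(1/\nu_a)$. By Lemma 3, $d_a\ge0$, and $d_a$ is bounded away from zero when $\nu_a$ is bounded away from $t$. The average of $d_a$ over the nodes is

$$\langle\min(\phi,K)\rangle-L(y)=o(1).$$

So all but $o(N)$ nodes lie in groups with $\nu_a=t+o(1)$. In those groups, Eq. (S7) shows that the mean of $1-\theta$ is at most $d_a+o(1)$. Hence $\langle1-\theta\rangle\to0$. Apart from $o(N)$ nodes, each group thus consists of exactly $t$ planted blocks. This proves Theorem 3. ∎
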